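# Bessel ECE: Exact Reliability Diagrams via Calibration-Preserving Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to predictions is a standard way to make the Expected Calibration Error (ECE) continuous, and it underlies the SmoothECE of Błasiok and Nakkiran. But the noise creates miscalibration of its own. At the SmoothECE bandwidth, this artifact can be comparable to the error that the reliability diagram is meant to display. We ask whether noise can regularize the ECE while leaving every calibrated predictor calibrated.

For binary outcomes it can: move each prediction by a three-dimensional Bessel process oriented toward the observed outcome. Under this noise the ECE, the distance to calibration, and the number of crossings of the diagonal never increase. The area of the resulting diagram is exactly a consistent calibration measure, the *BesselECE*, which agrees with the SmoothECE up to universal constants. Bessel noise is the only calibration-preserving noise with the composition law and small-scale moments of the Gaussian.

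For vector-valued outcomes we prove a dichotomy. Such regularizing noise exists if and only if the outcomes are the vertices of a simplex. In all other cases, an artifact proportional to the smoothing scale is unavoidable.

## 1 Introduction

A probabilistic predictor is calibrated if its predictions can be taken at face value. Formally, let $\mathcal D$ be the joint law of a prediction $f\in[0,1]$ and an outcome $y\in\{0,1\}$, and let $\mu(f)=\mathbb E[y\mid f]$ be its calibration function. Then $\mathcal D$ is *calibrated* if $\mu(f)=f$. A reliability diagram plots $\mu$, and its weighted area against the diagonal is $\mathsf{ECE}(\mathcal D)=\mathbb E|\mu(f)-f|$.

The ECE is discontinuous in $\mathcal D$. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] therefore proposed judging calibration measures against the distance
$$\underline{\mathrm{dCE}}(\mathcal D)=\inf\{\mathbb E|f-g| : (f,y)\sim\mathcal D,\ (g,y)\text{ calibrated}\},$$
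where the infimum is over joint laws of $(f,g,y)$. A measure is *consistent* if it is polynomially related to $\underline{\mathrm{dCE}}$.

Błasiok and Nakkiran [BN24] obtained a consistent measure together with a diagram. Their $\mathsf{smECE}_\sigma$ is the $L_1$ norm of the residual $y-f$ after smoothing by a reflected Gaussian kernel of bandwidth $\sigma$. The SmoothECE, written $\mathsf{smECE}$, is the solution $\sigma$ of $\mathsf{smECE}_\sigma=\sigma$. Their diagram is the calibration function of the prediction after adding reflected Gaussian noise at this bandwidth.

As they explain in their Section 4, the measure and the diagram do not quite match. Noise makes a calibrated predictor miscalibrated, so the diagram's area is only guaranteed to be within $\sqrt{2/\pi}\,\sigma$ of the measure. Since $\sigma$ *is* the measure, this is a first-order effect. In Section 6 we give two predictors with asymptotically equal SmoothECE whose areas differ by a factor of almost nine.

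**Exact Smoothers.** We ask whether this artifact is a necessary cost of adding noise. A *smoother* $T$ is a Markov kernel $T^y(f,\mathrm dt)$ which replaces each record $(f,y)$ by $(t,y)$. It is fixed in advance and leaves the outcome unchanged. We write $T\mathcal D$ for the law of $(t,y)$, and call $T$ *exact* if $T\mathcal D$ is calibrated whenever $\mathcal D$ is.

> Is there an exact smoother that regularizes the ECE as well as Gaussian noise does?

Noise that ignores the outcome cannot work. Let $\mathcal C_f$ be the calibrated distribution with constant prediction $f$. If $T$ ignores $y$, then $\mathsf{ECE}(T\mathcal C_f)=\mathbb E|t-f|$. However, whoever draws a reliability diagram knows the outcomes, so the noise may use them.

### 1.1 Overview of Method

**Bessel Noise.** Let $W$ be a standard Brownian motion in $\mathbb R^3$ and $e$ a unit vector. If $y=1$, run the Bessel process $|fe+W_s|$ until time $\sigma^2$, stopping it if it reaches $1$, and call the final value $t$. If $y=0$, generate $1-t$ from $1-f$ in the same way. This defines the *Bessel smoother* $B_\sigma$.

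**Absorbed Gaussian Kernel.** No simulation is needed. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
$$p_\sigma(f,t)=\sum_{j\in\mathbb Z}\big[\phi_\sigma(t-f+2j)-\phi_\sigma(t+f+2j)\big]=2\sum_{j\ge1}e^{-\pi^2j^2\sigma^2/2}\sin(j\pi f)\sin(j\pi t).\tag{1}$$
This is the transition density of Brownian motion absorbed at $0$ and $1$. Changing the minus sign between the two Gaussians to a plus gives the kernel of [BN24]. On $(0,1)$, the law $B^y_\sigma(f,\cdot)$ has density
$$K^1_\sigma(f,t)=\frac tf\,p_\sigma(f,t),\qquad K^0_\sigma(f,t)=\frac{1-t}{1-f}\,p_\sigma(f,t),\tag{2}$$
extended continuously to $f\in\{0,1\}$. The remaining mass sits at $t=y$.

**Reliability Diagram.** We plot the density and the calibration function of $B_\sigma\mathcal D$:
$$\hat\delta(t)=\mathbb E\,K^y_\sigma(f,t),\qquad \hat\mu(t)=\mathbb E[y\,K^1_\sigma(f,t)]\,/\,\hat\delta(t).$$
On a dataset, the expectations are sample averages.

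**BesselECE.** Our measure is the area of this diagram,
$$\mathsf{besECE}_\sigma(\mathcal D):=\mathsf{ECE}(B_\sigma\mathcal D)=\int_0^1|\hat\mu(t)-t|\,\hat\delta(t)\,\mathrm dt .$$
We choose $\sigma$ by the fixed-point rule of [BN24].

### 1.2 Extensions to General Outcomes

The same question can be asked whenever $f$ predicts the mean of an outcome in a compact set $\mathcal Y\subset\mathbb R^d$. This covers multiclass prediction, multilabel prediction and regression. The answer depends only on the affine geometry of $\mathcal Y$. Exact regularizing noise exists for multiclass prediction, but not for regression or even for two binary labels.

### 1.3 Summary of Our Contributions

1. **Exact Reliability Diagrams.** At every bandwidth, the Bessel diagram is diagonal if and only if the predictor is calibrated. Smoothing never increases the ECE, the distance to calibration, or the number of crossings (Theorem 4).
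2. **BesselECE.** The area at the fixed-point bandwidth is a consistent measure (Theorem 6). It is within universal constants of the SmoothECE on every distribution. For predictions bounded away from $0$ and $1$, the ratio tends to one as the error vanishes (Theorem 7).
3. **Uniqueness.** Bessel noise is the only exact analogue of Gaussian noise (Theorem 11).
4. **General outcomes.** We determine the order of the smallest possible artifact for every compact $\mathcal Y$. It is zero if $\mathcal Y$ is affinely independent, and linear in the smoothing scale otherwise (Theorem 12).

**Organization.** Section 2 reviews related work. Section 3 develops the BesselECE, and Section 4 explains why its construction is forced. Section 5 treats general outcomes, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Works

**Smoothing by Noise.** Our starting point is [BN24], from which we take the fixed-point bandwidth and the outline of the consistency and sampling arguments. Later proposals add noise to logits [CLMR24], use a hyperbolic secant kernel [CFG+25], or add noise to obtain guarantees for decision makers [HWY25, GSTT26]. Bairaktari et al. [BHNU26] round predictions at random. They note that rounding miscalibrates a calibrated predictor, and subtract an allowance for it. All of these perturbations ignore the outcome, so none is exact.

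**Reliability Diagrams.** Bröcker and Smith [BS07] reduce binning artifacts by plotting each bin at its mean prediction. We compare with the kernel version of this idea in Section 4. Outcome-dependent moves already occur in the definition of $\underline{\mathrm{dCE}}$, but there they are chosen with knowledge of $\mathcal D$. We know of no earlier study of fixed, calibration-preserving noise as a way to regularize the ECE.

**Bayesian Updating.** Lemma 1 is the splitting lemma of information economics [AM95, KG11], restated for smoothers. The contraction of the ECE in Theorem 4 is essentially the binary case of the principle that information reduces expected disagreement between Bayesians [KLS21].

**Diffusions and Scale Space.** The Bessel process is classically Brownian motion conditioned to avoid zero [RY99, Ch. VI]. It is also classical that Gaussian smoothing creates no new sign changes [Sil81]. Our crossing bound uses the same tool, total positivity [KM59, Kar68].

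## 3 Bessel ECE

This section establishes the following properties.

- $\mathsf{besECE}_\sigma$ is non-increasing in $\sigma$ and vanishes exactly on calibrated distributions.
- The diagram crosses the diagonal no more often than the true calibration function.
- At the fixed-point bandwidth, the measure is consistent and equivalent to the SmoothECE.
- It can be estimated to error $\varepsilon$ from $O(\varepsilon^{-3})$ samples.

Throughout, $c_0=\sqrt{2/\pi}<0.8$ and $Z\sim\mathcal N(0,1)$. The symbol $\lesssim$ hides universal constants unless it has a subscript.

### 3.1 Properties of $\mathsf{besECE}_\sigma$ at scale $\sigma$

We first describe all exact smoothers.

**Lemma 1.** *A smoother $T$ is exact if and only if, for every $f$, there is a probability measure $m(f,\cdot)$ on $[0,1]$ such that*
$$f\,T^1(f,\mathrm dt)=t\,m(f,\mathrm dt),\qquad (1-f)\,T^0(f,\mathrm dt)=(1-t)\,m(f,\mathrm dt).$$

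*Proof.* The calibrated distributions are the mixtures of the $\mathcal C_f$. So $T$ is exact if and only if each $T\mathcal C_f$ has the form $\int\mathcal C_t\,m(f,\mathrm dt)$. This is the displayed condition. ∎

Let $m_\sigma(f,\cdot)$ be the law at time $\sigma^2$ of Brownian motion started at $f$ and absorbed at $\{0,1\}$. The three-dimensional Bessel process is the Doob transform, by $h(x)=x$, of Brownian motion absorbed at $0$. Stopping both at $1$ gives $fB^1_\sigma(f,\mathrm dt)=t\,m_\sigma(f,\mathrm dt)$, and the case $y=0$ is symmetric. Thus $B_\sigma$ is exact, and (2) holds for $f\in(0,1)$. Part (b) of the next lemma extends (2) to the endpoints.

**Lemma 2.** *Fix $y\in\{0,1\}$ and $f,g\in[0,1]$. Let $t\sim B^y_\sigma(f,\cdot)$ and $t'\sim B^y_\sigma(g,\cdot)$.*

*(a) $\mathbb E|t-f|\le\sqrt3\,\sigma$.*

*(b) There is a coupling with $\mathbb E|t-t'|\le|f-g|$ and $\Pr(t\ne t')\le c_0|f-g|/\sigma$.*

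*(c) $B_{\sigma'}B_\sigma=B_{\sqrt{\sigma^2+\sigma'^2}}$.*

(Proof in Appendix A.1.)

For $\lambda>0$, let $\gamma_\lambda(f)=\lambda f/(1-f+\lambda f)$. This curve multiplies the odds by $\lambda$, and $\gamma_1$ is the diagonal. Define the signed measure
$$r_\lambda(A)=\mathbb E\big[(y(1-f)-\lambda(1-y)f)\,\mathbf 1_A(f)\big].$$
Its density with respect to the law of $f$ is $(1-f+\lambda f)(\mu(f)-\gamma_\lambda(f))$. In particular $r:=r_1$ is the residual measure, and $\mathsf{ECE}(\mathcal D)$ is its total variation norm $\|r\|\le1$.

We say that $\mathcal D$ *crosses $\gamma_\lambda$ at most $k$ times* if $[0,1]$ splits into $k+1$ intervals, on each of which $r_\lambda$ is nonnegative or nonpositive.

Although the two outcomes receive different noise, one kernel transports all of the measures $r_\lambda$. With $v(x)=x(1-x)$, put
$$M_\sigma(f,t):=\frac{v(t)}{v(f)}\,p_\sigma(f,t)=(1-t)K^1_\sigma(f,t)+tK^0_\sigma(f,t).\tag{3}$$
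By (1), this extends continuously to $[0,1]^2$.

**Lemma 3.** *The measure $r_\lambda$ of $B_\sigma\mathcal D$ has Lebesgue density $t\mapsto\int M_\sigma(f,t)\,r_\lambda(\mathrm df)$. Moreover, $\int M_\sigma(f,t)\,\mathrm dt\le1$.*

*Proof.* By (2), we have $(1-t)K^1_\sigma=(1-f)M_\sigma$ and $tK^0_\sigma=fM_\sigma$. The atoms at $t=y$ contribute nothing. This gives the first claim. Since $v$ is concave and $m_\sigma(f,\cdot)$ has mean $f$, Jensen's inequality gives $\int v(t)p_\sigma(f,t)\,\mathrm dt\le v(f)$. The endpoint cases follow by continuity. ∎

**Theorem 4.** *Let $B_0$ be the identity. For every $\mathcal D$, the following are non-increasing in $\sigma\geq0$:*

1. *$\mathsf{ECE}(B_\sigma\mathcal D)$;*
2. *$\underline{\mathrm{dCE}}(B_\sigma\mathcal D)$;*
3. *the number of times $B_\sigma\mathcal D$ crosses $\gamma_\lambda$, for each $\lambda>0$.*

*If $\mu\ge\gamma_\lambda$ almost surely then $\hat\mu\ge\gamma_\lambda$, and likewise for $\le$. Finally, for each $\sigma$, $B_\sigma\mathcal D$ is calibrated if and only if $\mathcal D$ is.*

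(Proof in Appendix A.2.) In particular, the diagram never displays a larger error in log-odds than the predictor actually makes somewhere.

### 3.2 Defining $\mathsf{besECE}$: Choice of scale

**Definition 5 (BesselECE).** $\mathsf{besECE}(\mathcal D):=\inf\{\sigma>0:\mathsf{besECE}_\sigma(\mathcal D)\le\sigma\}$.

This is zero if $\mathcal D$ is calibrated. Otherwise, by Theorem 4 and (1), the function $\sigma\mapsto\mathsf{besECE}_\sigma(\mathcal D)$ is positive, non-increasing and continuous for $\sigma>0$. The BesselECE is then its unique fixed point.

### 3.3 $\mathsf{besECE}$ is a consistent calibration measure

**Theorem 6.** *For every $\mathcal D$,*
$$\tfrac13\,\underline{\mathrm{dCE}}(\mathcal D)\le\mathsf{besECE}(\mathcal D)\le1.3\sqrt{\underline{\mathrm{dCE}}(\mathcal D)}.$$

*Proof.* Let $t$ be the smoothed prediction. The predictor $\mathbb E[y\mid t]$ is calibrated, so Lemma 2(a) gives
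$$\underline{\mathrm{dCE}}(\mathcal D)\le\sqrt3\,\sigma+\mathsf{besECE}_\sigma(\mathcal D).$$

Conversely, take any $(f,g,y)$ with $(g,y)$ calibrated, and couple the smoothed predictions $t,t'$ as in Lemma 2(b). By exactness, $(t',y)$ is calibrated. So for every function $w$ with $|w|\le1$,
$$\mathbb E\,w(t)(y-t)=\mathbb E[w(t)(y-t)-w(t')(y-t')]\le2\Pr(t\neq t')\le\frac{2c_0}\sigma\,\mathbb E|f-g|.$$
Hence $\mathsf{besECE}_\sigma(\mathcal D)\le1.6\,\underline{\mathrm{dCE}}(\mathcal D)/\sigma$. Evaluate both bounds at the fixed point. ∎

### 3.4 $\mathsf{besECE}$ is equivalent to the SmoothECE

Two consistent measures can differ polynomially. Bessel noise also leaks information about the outcome, so one might expect it to hide some miscalibration. In fact it measures the same quantity as Gaussian noise, up to constants.

**Theorem 7.** *For every $\mathcal D$,*
$$\mathsf{smECE}(\mathcal D)\lesssim\mathsf{besECE}(\mathcal D)\lesssim\mathsf{smECE}(\mathcal D).$$
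*If $f\in[a,1-a]$ almost surely, with $a>0$, then*
$$|\mathsf{besECE}(\mathcal D)-\mathsf{smECE}(\mathcal D)|\lesssim_a\mathsf{smECE}(\mathcal D)^{3/2}.$$

The theorem follows from two comparisons at fixed bandwidth, proved in Appendices A.3 and A.4.

**Lemma 8.** *There is a universal $C\ge1$ such that, for all $\mathcal D$ and $\sigma>0$,*
$$\mathsf{besECE}_{2\sigma}\le C(\mathsf{smECE}_\sigma+\sigma),\qquad\mathsf{smECE}_{2\sigma}\le C(\mathsf{besECE}_\sigma+\sigma).$$

**Lemma 9.** *If $f\in[a,1-a]$ almost surely, then*
$$|\mathsf{besECE}_\sigma-\mathsf{smECE}_\sigma|\lesssim_a\sigma\sqrt{\mathsf{smECE}_\sigma}+\sigma^2.$$

*Proof of Theorem 7.* Both measures vanish exactly on calibrated distributions, so assume $\sigma:=\mathsf{smECE}(\mathcal D)>0$. Monotonicity and Lemma 8 give $\mathsf{besECE}_{2C\sigma}\le\mathsf{besECE}_{2\sigma}\le2C\sigma$. Hence $\mathsf{besECE}\le2C\sigma$. The converse is symmetric, since $\mathsf{smECE}_\sigma$ is also non-increasing [BN24].

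The fixed point of a non-increasing function $F$ lies between $\sigma$ and $F(\sigma)$. So $|\mathsf{besECE}-\sigma|\le|\mathsf{besECE}_\sigma-\sigma|$, and Lemma 9 gives the second claim. ∎

Guarantees proved for the SmoothECE therefore transfer. For example, [BN24] gives a randomized post-processing of $f$ alone which is calibrated and moves $f$ by $O(\mathsf{smECE})$ on average. Its cost is also $O(\mathsf{besECE})$.

### 3.5 Sample Efficiency and Runtime

The plug-in estimator has the rate proved in [BN24] for the SmoothECE.

**Theorem 10.** *If $\hat{\mathcal D}$ is the empirical distribution of $n$ independent samples from $\mathcal D$, then*
$$\mathbb E|\mathsf{besECE}(\hat{\mathcal D})-\mathsf{besECE}(\mathcal D)|\le3n^{-1/3}.$$

(Proof in Appendix A.5.)

The divisions in (2) are harmless, since $|\sin(j\pi f)|/v(f)\le2\pi j$. Truncating (1) after $J=O(\sigma^{-1}\sqrt{\log(2/\sigma\varepsilon)})$ terms gives the kernels to uniform error $\varepsilon$. The diagram is then determined by $2J$ sample averages, computable in time $O(nJ)$. Binary search finds the bandwidth.

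## 4 Discussion: Design Choices

Lemma 1 allows many exact smoothers. The Bessel smoother is singled out by two properties that reflected Gaussian noise also has.

**Theorem 11.** *Let $(T_\sigma)_{\sigma>0}$ be exact smoothers satisfying the following.*

1. *$T_{\sigma'}T_\sigma=T_{\sqrt{\sigma^2+\sigma'^2}}$.*
2. *For $(t,y)\sim T_\sigma\mathcal C_f$, we have $\mathbb E(t-f)^2\le\sigma^2$. As $\sigma\to0$, we have $\mathbb E(t-f)^2/\sigma^2\to1$ uniformly on compact subsets of $(0,1)$, and $\sup_f\mathbb E|t-f|^3=o(\sigma^2)$.*

*Then $T_\sigma^y(f,\cdot)=B^y_\sigma(f,\cdot)$ for all $\sigma$, $y$ and $f\in(0,1)$. Conversely, $(B_\sigma)$ has these properties.*

(Proof in Appendix A.6.)

If one only wants a picture whose area is $\mathsf{smECE}_\sigma$, there is a simpler device in the spirit of [BS07]. Add reflected Gaussian noise to obtain $t$, and plot $\mathbb E[y\mid t]$ against $\mathbb E[f\mid t]$. This correction depends on the whole distribution, so it must be refitted whenever the data are split, pooled or reweighted.

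An exact smoother acts on each record separately. One smoothed dataset therefore preserves calibration simultaneously on every subpopulation on which $f$ was calibrated. The smoothing also commutes with pooling and with rebalancing the two classes.

## 5 General Outcomes

Let $\mathcal Y\subset\mathbb R^d$ be compact, and let predictions lie in its convex hull $\Omega$. Calibration still means $\mathbb E[y\mid f]=f$. Define $\mathsf{ECE}$ and $\underline{\mathrm{dCE}}$ using any fixed norm. The *displacement* and the *artifact* of a smoother are
$$\Delta(T)=\sup_{f,y}\mathbb E\|t-f\|,\qquad\alpha(T)=\sup_{\mathcal D\text{ calibrated}}\mathsf{ECE}(T\mathcal D).$$
We require small displacement in order to exclude useless exact smoothers such as $t=y$.

**Theorem 12.**

*(a) Suppose $\mathcal Y$ is affinely independent. For every $\sigma>0$ there is an exact smoother with $\Delta(T)\le\sigma$ and*
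$$\mathsf{ECE}(T\mathcal D)\le C_{\mathcal Y}\,\underline{\mathrm{dCE}}(\mathcal D)/\sigma\quad\text{for all }\mathcal D.$$
*For $k$ classes and the $\ell_1$ norm, one can take $C_{\mathcal Y}=13k$.*

*(b) Otherwise, there is $c>0$ such that the following holds for all $\delta\in(0,c]$. If $\Delta(T)\le c$, and $\mathsf{ECE}(T\mathcal D)\le c$ whenever $\underline{\mathrm{dCE}}(\mathcal D)\le\delta$, then*
$$\alpha(T)\ge c\,\delta.$$

(Proof in Appendix A.7.)

In case (b), no exact smoother of small displacement makes $\mathsf{ECE}(T\mathcal D)$ tend to zero with $\underline{\mathrm{dCE}}(\mathcal D)$, at any rate. This applies to $\mathcal Y=[0,1]$, to $\{0,\frac12,1\}$, and to $\{0,1\}^d$ for $d\ge2$.

The order $\delta$ in (b) is optimal. Take $t=(1-\sigma)f+\sigma U$ with $U$ uniform on $\Omega$. Then $\Delta,\alpha\lesssim_{\mathcal Y}\sigma$, and the law of $t$ is $O_{\mathcal Y}(1/\sigma)$-Lipschitz in $f$ in total variation. Hence $\mathsf{ECE}(T\mathcal D)\lesssim_{\mathcal Y}\sigma+\underline{\mathrm{dCE}}(\mathcal D)/\sigma$. For small $\delta$, the hypotheses of (b) hold when $\sigma$ is a large constant times $\delta$. So outside the simplex, access to the outcome improves the artifact by at most a constant factor.

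## 6 Examples

**A Constant Forecast.** Let $f=\frac12$ and $\mathbb Ey=\frac12+\varepsilon$, so that $\mathsf{smECE}=\varepsilon$. The Gaussian diagram is horizontal. As $\varepsilon\to0$, it lies below the diagonal on a fraction $\Pr(Z>1)\approx16\%$ of the displayed mass, although the forecaster never overpredicts. By Theorem 4, the Bessel diagram is $\gamma_\lambda$ with $\lambda=(1+2\varepsilon)/(1-2\varepsilon)$. It lies above the diagonal on all of $(0,1)$.

**Equal Errors, Unequal Pictures.** Let $f=\frac12\pm\varepsilon$ with equal probability. Under $\mathcal D_+$ let $y=\mathbf 1[f>\frac12]$, and under $\mathcal D_-$ let $y=\mathbf 1[f<\frac12]$. Write $u=t-\frac12$ and take $\sigma$ of order $\sqrt\varepsilon$. Up to $L_1$ errors $O(\sigma^2)$, Taylor expansion shows that the Gaussian-smoothed residual and the residual of the Gaussian diagram have respective densities
$$\pm\frac{\varepsilon}{2\sigma^2}\,u\phi_\sigma(u)\qquad\text{and}\qquad\Big(\pm\frac\varepsilon{2\sigma^2}-1\Big)u\phi_\sigma(u).$$
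Both distributions therefore have SmoothECE $\sigma\sim\sqrt{c_0\varepsilon/2}$. Their Gaussian diagrams have areas $(1\mp c_0+o(1))\sigma$, about $0.20\sigma$ and $1.80\sigma$. So the error bound of [BN24] is tight on both sides. By Theorem 7, both Bessel diagrams have area $(1+o(1))\sigma$.

**Limitations.** Bessel noise uses the outcome, so it is a tool for evaluation only. The absence of artifacts is a population statement, and sampling noise remains. The diagram extends miscalibration along curves of constant odds ratio, which can look steep near confident mistakes. It should be displayed together with its density and endpoint masses. We have not optimized the constants in Theorem 7 or run experiments.

## 7 Conclusion

For binary and multiclass predictions, noise can regularize the ECE without creating miscalibration. In the binary case there is a canonical choice, whose diagram has area exactly equal to a measure equivalent to the SmoothECE. For affinely dependent outcomes, the first-order artifact of ordinary smoothing cannot be removed by any smoother.

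## A Appendix

### A.1 Facts about Bessel noise (Lemma 2)

By symmetry, assume $y=1$. Part (c) is the Markov property. For (a), let $\tau$ be the hitting time of $1$. Then $|t-f|\le|W_{\sigma^2\wedge\tau}|$, whose second moment is at most $3\sigma^2$.

For (b), assume $f<g$. Run independent stopped Bessel processes $X$ and $X'$ from $f$ and $g$ until their meeting time $\theta$, and let them move together afterwards. Until it is stopped, each solves $\mathrm dX=\mathrm ds/X+\mathrm d\beta$ for its own Brownian motion $\beta$.

Before $\theta$ we have $X<X'\le1$, so $X$ has not been stopped. The gap therefore has drift $\mathbf 1[X'<1]/X'-1/X\le0$. For $s\le\theta$, this gives
$$0\le X'_s-X_s\le g-f+N_s,$$
where $N$ is a continuous martingale started at $0$ whose quadratic variation grows at rate $1$ or $2$. Taking expectations at time $\sigma^2\wedge\theta$ gives $\mathbb E|t-t'|\le g-f$.

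On the event $\theta>\sigma^2$, the process $g-f+N$ stays positive while accumulating quadratic variation at least $\sigma^2$. By the Dambis–Dubins–Schwarz theorem, $N$ is a Brownian motion run at its quadratic variation. The reflection principle then bounds the probability of this event by $\Pr(\sigma|Z|\le g-f)\le c_0(g-f)/\sigma$. ∎

The same proof applies to the unstopped Bessel process. It also applies to Brownian motion absorbed only at $0$, where the gap has no drift and the upper process is not absorbed before $\theta$. We use both variants in A.7.

### A.2 Proof of Theorem 4

By Lemma 2(c), it suffices to compare $B_\sigma\mathcal D$ with $\mathcal D$. Item 1 and the one-sided bounds on $\hat\mu$ follow from Lemma 3, since $M_\sigma\ge0$. For item 2, take $(f,g,y)$ with $(g,y)$ calibrated and apply Lemma 2(b). Then $(t',y)$ is calibrated and $\mathbb E|t-t'|\le\mathbb E|f-g|$.

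For item 3 we use two classical facts.

- For increasing sequences $(f_i)$ and $(t_j)$ in $(0,1)$, $\det[p_\sigma(f_i,t_j)]\ge0$. This determinant is the transition density of Brownian particles killed upon collision or absorption [KM59].
- If all minors of a matrix $A$ are nonnegative, then $Ax$ has no more sign changes than $x$, with zeros discarded [Kar68, Ch. 5].

The first fact passes to $M_\sigma$ by positive rescaling of rows and columns, and to $f\in\{0,1\}$ by continuity.

Suppose $r_\lambda$ has sign $x_j\in\{\pm1\}$ on consecutive intervals $I_0,\dots,I_k$. For any $t_1<\dots<t_N$ in $(0,1)$, put
$$A_{ij}=\int_{I_j}M_\sigma(f,t_i)\,|r_\lambda|(\mathrm df).$$
By multilinearity, all minors of $A$ are nonnegative. By Lemma 3, $(Ax)_i$ is the value at $t_i$ of the density of the smoothed $r_\lambda$. This continuous density thus has at most $k$ sign changes along every increasing sequence, which proves item 3.

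Finally, suppose $B_\sigma\mathcal D$ is calibrated. Lemma 3 and (1) give
$$\int\frac{\sin(j\pi f)}{v(f)}\,r(\mathrm df)=0\qquad\text{for all }j\ge1.$$
The integrand is the positive continuous function $\sin(\pi f)/v(f)$ times a polynomial of degree $j-1$ in $\cos\pi f$. These functions span a dense subspace of $C[0,1]$, so $r=0$. ∎

### A.3 Comparison with the reflected kernel (Lemma 8)

Both measures are at most $1$, so we may assume $\sigma\le1/(4\pi)$. Identify a function $w$ on $[0,1]$ with its even $2$-periodic extension. Let $S(x)=\sin\pi x$, and define
$$H_\sigma w=\phi_\sigma*w,\qquad Q_\sigma w=H_\sigma(Sw)/S.$$
By duality,
$$\mathsf{smECE}_\sigma=\sup_{|w|\le1}\int H_\sigma w\,\mathrm dr,\qquad\mathsf{besECE}_\sigma=\sup_{|w|\le1}\iint M_\sigma(f,t)w(t)\,\mathrm dt\,r(\mathrm df).$$

**Step 1: Replacing $v$ by $S$.** Since $Sw$ is odd and $2$-periodic, $H_\sigma(Sw)(f)=\int_0^1p_\sigma(f,t)S(t)w(t)\,\mathrm dt$. With $\rho=S/v$, this gives
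$$Q_\sigma w(f)=\int_0^1M_\sigma(f,t)\,\frac{\rho(t)}{\rho(f)}\,w(t)\,\mathrm dt .$$
On $[0,1]$, the function $\rho$ is Lipschitz and bounded away from zero. By (3) and Lemma 2(a), $\int M_\sigma(f,t)|t-f|\,\mathrm dt\le2\sqrt3\sigma$. Hence, at every bandwidth,
$$q_\sigma:=\sup_{|w|\le1}\int Q_\sigma w\,\mathrm dr=\mathsf{besECE}_\sigma+O(\sigma).\tag{4}$$

We now compare $H$ and $Q$ through a common class of test functions. Let $\mathcal F$ consist of the even, $2$-periodic entire functions $F$ that are real on $\mathbb R$ and satisfy
$$|F(x+iu)|\le e^{u^2/4\sigma^2}.$$

**Step 2: If $|w|\le1$, then $H_{2\sigma}w$ and $Q_{2\sigma}w$ lie in $O(1)\cdot\mathcal F$.** Put $G=H_{2\sigma}w$. Since $|\phi_{2\sigma}(x+iu)|=\phi_{2\sigma}(x)e^{u^2/8\sigma^2}$, we have $|G(x+iu)|\le e^{u^2/8\sigma^2}$. So $G\in\mathcal F$.

Let $b=4\pi\sigma^2\le\sigma$. Completing the square gives
$$H_{2\sigma}(e^{\pm i\pi\,\cdot}\,w)(z)=e^{-2\pi^2\sigma^2}e^{\pm i\pi z}G(z\pm ib).$$
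Writing $J(z)=G(z+ib)-G(z-ib)$, we obtain
$$Q_{2\sigma}w(z)=e^{-2\pi^2\sigma^2}\Big[\frac{G(z+ib)+G(z-ib)}2+\frac{\cot(\pi z)\,J(z)}{2i}\Big].$$
The function $G$ is symmetric about each integer, so $J$ vanishes on $\mathbb Z$. Thus $Q_{2\sigma}w$ is entire. It is also even, $2$-periodic and real on $\mathbb R$.

Let $z=x+iu$, and apply Cauchy's estimates on discs of radius $\sigma$. On the segment from $z-ib$ to $z+ib$, for $j=0,1,2$,
$$|G^{(j)}|\lesssim\sigma^{-j}e^{(|u|+2\sigma)^2/8\sigma^2}\lesssim\sigma^{-j}e^{u^2/4\sigma^2}.$$
Since $b\lesssim\sigma^2$, both $|J(z)|$ and $|J'(z)|$ are $O(e^{u^2/4\sigma^2})$. Integrating $J'$ from the nearest integer yields
$$|J(z)|\lesssim\min(1,\operatorname{dist}(z,\mathbb Z))\,e^{u^2/4\sigma^2}.$$
As $|\cot\pi z|\lesssim1/\min(1,\operatorname{dist}(z,\mathbb Z))$, Step 2 follows.

**Step 3: Every $F\in\mathcal F$ equals $H_\sigma w_1$ and $Q_\sigma w_2$ for some $|w_1|,|w_2|\lesssim1$.** For $\Phi\in\{F,SF\}$, put $\Phi^\sharp(x)=\mathbb E\,\Phi(x+i\sigma Z)$. The growth bound makes this absolutely convergent. The function $\Phi^\sharp$ is real and has the parity of $\Phi$.

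Shifting the contour by $iu$ multiplies the Fourier coefficient of $e^{i\pi jx}$ by $e^{-\pi ju}$. So passing from $\Phi$ to $\Phi^\sharp$ multiplies it by $e^{\pi^2j^2\sigma^2/2}$, and $H_\sigma\Phi^\sharp=\Phi$.

Take $w_1=F^\sharp$, so that $|w_1|\le\mathbb Ee^{Z^2/4}=\sqrt2$. Take $w_2=(SF)^\sharp/S$. Expanding the sine gives
$$w_2(x)=\mathbb E[\cosh(\pi\sigma Z)F(x+i\sigma Z)]+\cot(\pi x)\,I(x),\qquad I(x)=i\,\mathbb E[\sinh(\pi\sigma Z)F(x+i\sigma Z)].$$
The first term is $O(1)$. At an integer $x$, the value $F(x+i\sigma Z)$ is even in $Z$, so $I(x)=0$. By Cauchy's estimate,
$$|I'(x)|\le\mathbb E\big[\sigma^{-1}|\sinh(\pi\sigma Z)|\,e^{(|Z|+1)^2/4}\big]\lesssim1.$$
Hence the second term is also $O(1)$.

Steps 2 and 3 together give
$$\max(\mathsf{smECE}_{2\sigma},q_{2\sigma})\lesssim\sup_{F\in\mathcal F}\int F\,\mathrm dr\lesssim\min(\mathsf{smECE}_\sigma,q_\sigma).$$
Combining this with (4) proves the lemma. ∎

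### A.4 Proof of Lemma 9

Let $\psi=v'/v$ on $[a/2,1-a/2]$, and $\psi=0$ elsewhere. For $t$ in this interval and $f\in[a,1-a]$, Taylor expansion in $f$ gives
$$v(t)/v(f)=1+\psi(t)(t-f)+O_a((t-f)^2).$$
By Chebyshev's inequality, the Gaussian mass outside this interval is $O_a(\sigma^2)$. The same holds for the total mass on $[0,1]$ of all image terms in (1).

Extend the kernels by zero outside $[0,1]$. Up to errors $O_a(\sigma^2)$ in $L_1(\mathrm dt)$, uniformly in $f$, the reflected kernel is then $\phi_\sigma(t-f)$, and $M_\sigma(f,t)$ is
$$\phi_\sigma(t-f)-\sigma^2\psi(t)\,\phi'_\sigma(t-f).$$
With $h=\phi_\sigma*r$ on $\mathbb R$, it follows that
$$\mathsf{smECE}_\sigma=\|h\|_1+O_a(\sigma^2),\qquad|\mathsf{besECE}_\sigma-\mathsf{smECE}_\sigma|\lesssim_a\sigma^2\|h'\|_1+\sigma^2.$$
Taylor's formula gives $\|h'\|_1\le2\|h\|_1/\eta+\eta\|h''\|_1/2$ for every $\eta>0$. Also $\|h''\|_1\le\|\phi''_\sigma\|_1\lesssim\sigma^{-2}$. Optimizing $\eta$ yields $\|h'\|_1\lesssim\sqrt{\|h\|_1}/\sigma$, which proves the lemma. ∎

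### A.5 Sample complexity (Theorem 10)

Ignoring absorption at $1$ only increases $p_\sigma$, so
$$K^1_\sigma(f,t)\le\frac tf\,\phi_\sigma(t-f)\big(1-e^{-2tf/\sigma^2}\big).$$
If $t\le2f$, this is at most $2\phi_\sigma(0)\le1/\sigma$. Otherwise $t<2(t-f)$, and it is at most $8(t-f)^2\sigma^{-2}\phi_\sigma(t-f)\le3/\sigma$. By symmetry and (3), $M_\sigma\le3/\sigma$. Hence $\int M_\sigma(f,t)^2\,\mathrm dt\le3/\sigma$.

Let $\hat r$ be the empirical residual measure, and put
$$\xi_\sigma=\Big\|\int M_\sigma(f,\cdot)\,(\hat r-r)(\mathrm df)\Big\|_1.$$
Bounding the $L_1$ norm by the $L_2$ norm and using independence gives $\mathbb E\xi_\sigma\le\sqrt{3/(\sigma n)}$. The kernels $M_\sigma$ compose as in Lemma 2(c) and have mass at most one, so $\xi_\sigma$ is non-increasing.

Thus the empirical and population values of $\mathsf{besECE}_\sigma$ differ by at most $\xi_{\sigma_0}$ for all $\sigma\ge\sigma_0$. By monotonicity, their fixed points differ by at most $\sigma_0+\xi_{\sigma_0}$. Take $\sigma_0=n^{-1/3}$. ∎

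### A.6 Uniqueness (Theorem 11)

Let $\tilde m_\sigma$ be the kernel associated with $T_\sigma$ by Lemma 1. The measure $\tilde m_\sigma(f,\cdot)$ has mean $f$. Since $T_\sigma\mathcal C_f=\int\mathcal C_t\,\tilde m_\sigma(f,\mathrm dt)$, property 1 gives $\tilde m_\sigma=(\tilde m_{\sigma/\sqrt N})^N$ for every $N$.

Fix $j\ge1$, and let $\psi(x)=\sin(j\pi x)$ and $\omega=\pi^2j^2/2$. By Taylor's formula and property 2, as $\sigma\to0$,
$$\tilde m_\sigma\psi(f)=\psi(f)\big(1-\omega\,\mathbb E(t-f)^2\big)+o(\sigma^2)=e^{-\omega\sigma^2}\psi(f)+o(\sigma^2).$$
The error is uniform on $[0,1]$, because near the endpoints $\psi$ is small and $\mathbb E(t-f)^2\le\sigma^2$. Markov kernels contract the supremum norm. So for fixed $\sigma$, as $N\to\infty$,
$$\|\tilde m_\sigma\psi-e^{-\omega\sigma^2}\psi\|_\infty\le N\cdot o(\sigma^2/N)\to0.$$
Thus $\tilde m_\sigma(f,\cdot)$ has the same sine coefficients as $p_\sigma(f,\cdot)$. These coefficients determine a finite measure on $(0,1)$. By Lemma 1, $T^y_\sigma(f,\cdot)$ has density (2) there and no mass at $1-y$. It therefore equals $B^y_\sigma(f,\cdot)$.

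Conversely, under $B_\sigma\mathcal C_f$ the variable $t-f$ is a Brownian motion at time $\sigma^2\wedge\tau$, where $\tau$ is the absorption time. So $\mathbb E(t-f)^2=\mathbb E[\sigma^2\wedge\tau]$ and $\mathbb E|t-f|^3\le\sigma^3\mathbb E|Z|^3$. Since $\Pr(\tau\le\sigma^2)\to0$ uniformly on compact subsets of $(0,1)$, property 2 holds. Property 1 is Lemma 2(c). ∎

### A.7 General outcomes (Theorem 12)

**Part (a).** An affine isomorphism and a change of norm affect only the constant. So assume $\mathcal Y=\{e_1,\dots,e_k\}$, with the $\ell_1$ norm. Put $s=\sigma/(4k)$.

Given $f$ and $y=e_j$, run $k$ independent processes from $f_1,\dots,f_k$ for time $s^2$. The $j$-th is an unstopped three-dimensional Bessel process. The others are Brownian motions absorbed at $0$. Call the result $X$, and output $t=X/\|X\|_1$. This is well defined because $X_j>0$ almost surely.

Let $\nu_f$ be the law obtained when all $k$ processes are absorbed Brownian motions. The Doob transform identity gives
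$$f_j\Pr(X\in\mathrm dx\mid f,\,y=e_j)=x_j\,\nu_f(\mathrm dx),$$
where both sides vanish if $f_j=0$. If $(f,y)$ is calibrated, Bayes' rule now gives $\Pr(y=e_j\mid f,X)=t_j$. So the smoother is exact.

Since $\|t-X\|_1=|1-\|X\|_1|\le\|X-f\|_1$, we have
$$\mathbb E\|t-f\|_1\le2\,\mathbb E\|X-f\|_1\le2\sqrt3\,ks\le\sigma.$$
For two inputs $f,g$ with the same outcome, couple the coordinates as in A.1. This gives $\Pr(t\ne t')\le c_0\|f-g\|_1/s$. Now repeat the proof of Theorem 6 with vector-valued $w$, using $|\langle w,y-t\rangle|\le2$ when $\|w\|_\infty\le1$. We obtain
$$\mathsf{ECE}(T\mathcal D)\le4c_0\,\underline{\mathrm{dCE}}(\mathcal D)/s\le13k\,\underline{\mathrm{dCE}}(\mathcal D)/\sigma.$$

**Part (b).** We find a hyperplane across which a nearly exact smoother cannot move certain records. We then encode the outcome in the side of the hyperplane on which the prediction lies.

Choose a minimal affinely dependent set $y_1,\dots,y_m\in\mathcal Y$. Then $m\ge3$, and there are nonzero $a_i$ with $\sum a_i=0$ and $\sum a_iy_i=0$. After relabeling and rescaling, assume $a_1,a_2>0$ and $\sum a_i^+=\sum a_i^-=1$. Put
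$$f_0=\sum a_i^+y_i=\sum a_i^-y_i .$$
The points $y_2,\dots,y_m$ are affinely independent. So there is an affine function $\ell$ on $\mathbb R^d$ with $\ell(y_2)=-1/a_2$ and $\ell(y_i)=0$ for $i\ge3$. The dependence forces $\ell(y_1)=1/a_1$ and $\ell(f_0)=0$.

Let $L$ be the Lipschitz constant of $\ell$, and $R$ the diameter of $\Omega$. For any $\mathcal D$, with $(t,y)\sim T\mathcal D$ and $|w|\le1$,
$$\mathbb E\,w(t)\big(\ell(y)-\ell(t)\big)\le L\cdot\mathsf{ECE}(T\mathcal D).\tag{5}$$
Set $c=\min\{R,\frac1{3L},\frac1{4LR}\}$ and $\eta=\delta/R\le1$. For $i=1,2$, let $f_i=(1-\eta)f_0+\eta y_i$. Define the crossing probabilities
$$\beta_1=T^{y_1}(f_1,\{\ell\le0\}),\qquad\beta_2=T^{y_2}(f_2,\{\ell\ge0\}).$$

*Crossing is rare.* Consider the constant prediction $f_1$, with outcome $y_1$ with probability $\eta$ and otherwise drawn according to the weights $a_i^-$. This distribution is calibrated, and $\ell(y)\ge0$ always. Applying (5) with $w=\mathbf 1[\ell\le0]$ gives $\eta\beta_1/a_1\le L\alpha(T)$. The argument for $f_2$ is symmetric. Since $a_1,a_2\le1$,
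$$\beta_1,\beta_2\le L\alpha(T)/\eta .$$

*Crossing is necessary.* Let $\mathcal D$ have outcome $y_i$ with probability $a_i^+$. Its prediction is $f_1$ if $i=1$, is $f_2$ if $i=2$, and is $f_0$ otherwise. The constant predictor $f_0$ is calibrated for these outcomes, so $\underline{\mathrm{dCE}}(\mathcal D)\le\eta R=\delta$. Hence $\mathsf{ECE}(T\mathcal D)\le c$.

Take $w=\operatorname{sign}\ell$. Then
$$\mathbb E\,w(t)\ell(y)\ge2-2\beta_1-2\beta_2,\qquad\mathbb E\,w(t)\ell(t)\le L\,\mathbb E\|t-f_0\|\le L(\Delta(T)+\delta).$$
By (5), $2-2\beta_1-2\beta_2\le3Lc\le1$, so $\beta_1+\beta_2\ge\frac12$. Combining the two bounds gives
$$\alpha(T)\ge\frac\eta{4L}=\frac\delta{4LR}\ge c\,\delta.\qquad∎$$
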